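# Do average derivatives escape the curse of dimensionality?

Claude

*Autonomous unpublished manuscript*

Average derivatives are meant to summarize a regression on many variables without an exponential cost in the dimension. We study whether they do so when the $d$ regressors have an unknown strongly log-concave density and no sparsity or index structure is assumed. Suppose that the regression function has $r\ge1$ derivatives, and the directional scores of the density have $q\ge0$ derivatives, with mean squares bounded by suitable constants free of $d$. For large $d$ and sample sizes $d\le n\le e^{\sqrt d}$, the minimax mean squared error of the unweighted average derivative is then of order $(\log d/\log n)^{r+q}$. Any fixed accuracy therefore takes only polynomially many observations, and one polynomial least squares estimator attains the rate for all $r$ and $q$. Without the bound on the score, more than $\exp(d^{2/3})$ observations are needed in the worst case over Lipschitz regression functions, although the functions themselves can be learned from polynomially many. The density-weighted average derivative of a Lipschitz function needs, in the worst case, exponentially many observations under every design whose log-density has its Hessian between two fixed negative multiples of the identity, even if the design is known.

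## 1. Average derivatives with many regressors

Let $m(x)=\mathrm E(Y\mid X=x)$, where $X\in R^d$ has density $f$. The mean slope of $m$ and its normalized density-weighted version are

$$\delta=\mathrm E\,\nabla m(X),\qquad \delta_f=\frac{\mathrm E\,f(X)\nabla m(X)}{\mathrm E\,f(X)}.\tag{1.1}$$

In discrete choice analysis they are average marginal effects on a choice probability. In a single-index model both are proportional to the index coefficients [see Härdle and Stoker (1989) and Powell, Stock, and Stoker (1989)]. They can be estimated at the parametric rate in every fixed dimension, given enough smoothness, and this has made them a standard answer to the curse of dimensionality.

Härdle and Tsybakov (1993) showed where the dimension comes back. For the density-weighted kernel estimator with bandwidth $h$ and a kernel of order $k$, the leading terms of the mean squared error are

$$Q_1n^{-1}+Q_2n^{-2}h^{-d-2}+Q_3h^{2k}.\tag{1.2}$$

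The first term can dominate only if $k>(d+2)/2$, and all three constants depend on $d$. Thus (1.2) leaves the motivating question open. Can a mean slope be estimated from a sample that is not exponentially large in $d$?

Later refinements of (1.2) keep $d$ fixed [Powell and Stoker (1996), Cattaneo, Crump, and Jansson (2014)]. Methods for many regressors assume sparsity, or assume rates for preliminary estimators [Chernozhukov, Newey, and Singh (2022), Klyne and Shah (2023)]. We assume neither, and restrict instead the shape of the unknown density, which is taken to be strongly log-concave.

Our answer has three parts. If the score of the density is bounded in mean square in every direction, $\delta$ escapes the curse, and we find its minimax rate for every integer order of smoothness. If this bound is dropped, $\delta$ can be far harder to estimate than the whole function $m$. Finally, $\delta_f$ suffers from the curse even under a known Gaussian design. To our knowledge none of these statements was known.

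The closest earlier work concerns estimation of $m$ itself. Bizeul and Klartag (2025) obtained the rate $\log d/\log n$ for Lipschitz regression under log-concave designs for which polynomials approximate as well as in the Gaussian case. Bizeul and Klartag (2026) proved that all strongly log-concave designs have this property. The argument rests on the heat flow analysis of Klartag and Putterman (2023), and an account of it also appears in the preprint *Learning a distribution can be exponentially easier than learning its score* (2026). Lemma 1 below belongs to this work. We extend the approximation bound from one derivative to any number of derivatives. Iteration does not give this extension, because a polynomial approximation to a gradient need not be a gradient.

Series estimation of functionals, and the product form of its bias, go back to Andrews (1991) and Newey (1994). Lower bounds for regression do not apply to $\delta$, which is easy to estimate when $f$ is known. Our lower bounds perturb two nuisance functions together, an idea used in fixed dimension by Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). We replace their local bumps by a smooth random field that acts on the sample like an omitted variable.

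Section 2 states the results and section 3 proves them. The appendix contains the approximation bound and the properties of the random field.

## 2. The sensitivity to the dimension

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$. Write $f=e^{-V}$. The array of partial derivatives of order $j$ is $\nabla^j$, and $\partial_v$ is the derivative in direction $v$. For vectors, matrices and arrays, $|\cdot|$ is the square root of the sum of squared entries. The operator norm is $|\cdot|_{\rm op}$, and $\|g\|^2=\mathrm E|g(X)|^2$.

Fix integers $r\ge1$, $q\ge0$ and constants $\kappa>0$, $L\ge1$. We use the following assumptions:

(A1) $V:R^d\to R$, and $V(x)-\kappa|x|^2/2$ is convex.

(A2) $V\in C^{q+1}$, and $\|\nabla^j\partial_vV\|\le L$ for $j=0,\dots,q$ and all unit vectors $v$.

(A3) $m\in C^r$, and $\|\nabla^jm\|\le1$ for $j=1,\dots,r$.

(A4) $\mathrm EY^4\le1$.

For $q=0$, (A2) says only that the Fisher information matrix for location is at most $L^2I$. Both (A1) and (A2) hold with $q=1$ whenever $V\in C^2$ and

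$$\kappa I\le\nabla^2V(x)\le LI\quad\text{for all }x.\tag{2.1}$$

No independence among the regressors is required.

Let $\mathcal P_k$ be the space of polynomials of total degree at most $k$. Its dimension is $N=\binom{d+k}{k}$. Let $\hat m_k$ be the least squares fit from $\mathcal P_k$, with ties broken in any measurable way. Our estimator $\hat\delta_k$ is the projection onto the unit ball of

$$\frac1n\sum_{i=1}^n\nabla\hat m_k(X_i).\tag{2.2}$$

**Theorem 1.** *Under (A1)–(A4), for all $n$, $d$ and $k\ge\max(r,q)$,*

$$\mathrm E|\hat\delta_k-\delta|^2\le \frac{C L^2}{(\kappa k)^{r+q}}+\frac{C_0^{\,k}L^2\,dN^2}{n},\tag{2.3}$$

*where $C$ depends only on $r,q$, and $C_0$ is an absolute constant.*

The bias term in (2.3) does not involve $d$. The next theorem shows that no estimator has a better rate. Let $R(n,d)$ be the infimum, over all estimators $\tilde\delta$, of the supremum of $\mathrm E|\tilde\delta-\delta|^2$ over all distributions satisfying (A1)–(A4).

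**Theorem 2.** *Let $\kappa\le1/4$ and $L\ge L_0$, where $L_0$ depends only on $q$. There are positive $c,C,d_0$, depending only on $r,q,\kappa,L$, such that for $d\ge d_0$ and $d\le n\le e^{\sqrt d}$,*

$$c\left(\frac{\log d}{\log n}\right)^{r+q}\le R(n,d)\le C\left(\frac{\log d}{\log n}\right)^{r+q}.\tag{2.4}$$

*The lower bound holds already for binary $Y$. The upper bound holds for all $n\ge d\ge d_0$, $\kappa>0$ and $L\ge1$, and is attained by $\hat\delta_k$ with*

$$k=\left\lfloor\frac{\log n}{8\log d}\right\rfloor .\tag{2.5}$$

*Size of the sample.* For a small fixed $\varepsilon$ and all large $d$, the sample size needed for root mean squared error $\varepsilon$ is $d^{\,\alpha}$, with $\alpha$ of exact order $\varepsilon^{-2/(r+q)}$. For example, a regression function with bounded gradient and an unknown design satisfying (2.1) require at most $d^{O(1/\varepsilon)}$ observations. As $d\to\infty$, uniformly consistent estimation over the class of Theorem 2 is possible if and only if $d=n^{o(1)}$.

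The logarithmic rate is the price of not knowing $f$. If $f$ is known and $|Y|\le1$, then $n^{-1}\sum_iY_i\nabla V(X_i)$ has mean squared error at most $L^2d/n$.

*Choice of the degree.* The rule (2.5) does not involve $r$, $q$, $\kappa$ or $L$. One least squares fit is thus rate optimal for all the classes of Theorem 2. It profits from smoothness of the density without estimating the density.

*Role of the score.* Assumption (A2) is not needed to estimate $m$. Under (A1), a bounded Lipschitz regression function can be learned to accuracy $\varepsilon$ in $\|\cdot\|$ from $d^{O(1/\varepsilon^2)}$ observations [Bizeul and Klartag (2025, 2026)]. One might expect its mean slope to be no harder, provided the regressors are not nearly collinear. This is false.

**Theorem 3.** *Consider the distributions for which $Y$ is binary, $m$ and $V$ are infinitely differentiable, and*

$$|\nabla m|\le1,\qquad \nabla^2V\ge\tfrac14I,\qquad \tfrac1{20}I\le\operatorname{Cov}(X)\le4I .$$

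*There are absolute constants $c>0$ and $d_0$ such that, if $d\ge d_0$ and $n\le\exp(d^{2/3})$, every estimator of the first coordinate of $\delta$ has maximal mean squared error at least $c$ over this class.*

In the designs used for the proof, one regressor lies within about $d^{-1/2}$ of a nonlinear function of the others. We do not know whether the exponent $2/3$ is sharp.

*Choice of the weight.* For fixed $d$, weighting by $f$ is a convenient way to remove a random denominator. For large $d$ it moves the average to a region that the sample does not visit.

**Theorem 4.** *There are $c>0$ and $d_0$, depending only on $\kappa,L$, with the following property. Let $d\ge d_0$, $n\le e^{cd}$, and let $f$ be any density satisfying (2.1). Then every estimator of $\delta_f$, even one that uses $f$, has maximal mean squared error at least $c$ over binary regressions with $m\in C^1$ and $|\nabla m|\le1$.*

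Under the very same conditions, $\delta$ can be estimated to any fixed accuracy from polynomially many observations without knowing $f$. All our lower bounds concern the nonparametric model. They make no claim about a model known to have a single index.

## 3. Proofs of the theorems

We often use two standard facts. If $V-\kappa|x|^2/2$ is convex, with the value $+\infty$ allowed, then

$$\operatorname{var}g(X)\le\kappa^{-1}\|\nabla g\|^2,\qquad P(|g(X)-\mathrm Eg(X)|>t)\le2e^{-\kappa t^2/2},$$

the second for 1-Lipschitz $g$. These are the Poincaré and concentration inequalities [see Bakry, Gentil, and Ledoux (2014)]. Unless stated otherwise, constants $c,C$ do not depend on $n$, $d$ or $k$.

*Proof of Theorem 1.* If $g\in C^1$ and $\|g\|,\|\nabla g\|$ are finite, then $gf$ and its gradient are integrable. Hence

$$\mathrm E\,\partial_vg(X)=\mathrm E\,g(X)\partial_vV(X).\tag{3.1}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal P_k$ in $L^2(f)$, and put $\delta_k=\mathrm E\nabla\Pi m(X)$. For a unit vector $v$, (3.1) gives

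$$v\cdot(\delta-\delta_k)=\mathrm E\big[(m-\Pi m)(\partial_vV-\Pi\partial_vV)\big].$$

Apply Lemma 2 to both factors. When $q=0$, bound the norm of the second factor by $L$. This yields

$$|\delta-\delta_k|\le CL(\kappa k)^{-(r+q)/2}.\tag{3.2}$$

We turn to the stochastic error. There is an absolute constant $B\ge1$ such that, under every log-concave law,

$$(\mathrm Ep(X)^4)^{1/4}\le B^k\|p\|,\qquad p\in\mathcal P_k\tag{3.3}$$

[Carbery and Wright (2001); see also Bizeul and Klartag (2025, Proposition 2.3)]. By (3.1) and (3.3),

$$\|\partial_vp\|^2=\mathrm E(p\,\partial_vp\,\partial_vV)-\mathrm E(p\,\partial_v^2p)\le\|p\|\big(B^{2k}L\|\partial_vp\|+\|\partial_v^2p\|\big).$$

Induction on the degree gives $\|\partial_vp\|\le kB^{2k}L\|p\|$ on $\mathcal P_k$.

Let $\varphi=(\varphi_1,\dots,\varphi_N)^T$ be an orthonormal basis of $\mathcal P_k$ and put $\theta=\mathrm EY\varphi(X)$, so that $|\theta|\le1$. Let $J$ be the $d\times N$ matrix with columns $\mathrm E\nabla\varphi_l(X)$, and let $\hat J$ be its sample version. Then $\delta_k=J\theta$, and $|J|_{\rm op}\le L$ by (3.1). Set

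$$\hat\Gamma=\frac1n\sum_i\varphi(X_i)\varphi(X_i)^T,\qquad \xi=\frac1n\sum_i\varphi(X_i)\big(Y_i-\theta\cdot\varphi(X_i)\big).$$

We have $\mathrm E\hat\Gamma=I$, $\mathrm E\xi=0$ and $\mathrm E|\varphi(X)|^4\le N^2B^{4k}$. Therefore

$$\mathrm E|\hat\Gamma-I|^2\le\frac{N^2B^{4k}}n,\qquad \mathrm E|\xi|^2\le\frac{4NB^{4k}}n,\qquad \mathrm E|\hat J-J|^2\le\frac{dNk^2B^{4k}L^2}n.\tag{3.4}$$

Suppose that $|\hat\Gamma-I|\le1/2$ and $|\xi|\le1/2$. The least squares coefficients are then $\hat\theta=\theta+\hat\Gamma^{-1}\xi$, with $|\hat\theta|\le2$. The vector (2.2) equals $\hat J\hat\theta$, and

$$|\hat J\hat\theta-\delta_k|\le2|\hat J-J|+2L|\xi|.$$

Since $|\delta|\le1$, projection onto the unit ball does not increase the distance to $\delta$, and the final error never exceeds 2. By (3.4), the excluded event has probability at most $20N^2B^{4k}/n$. Together with (3.2) and (3.4), this proves (2.3). ∎

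*A construction for Theorems 2 and 3.* Put $D=d-1$ and write $x=(t,z)$, $X=(T,Z)$, with $z\in R^D$. Let $\gamma$ be the standard normal law on $R^D$. Let $H$ be the Gaussian field of degree $k$ defined before Lemma 3.

Take independent variables $Z\sim\gamma$, $W\sim N(0,1)$ and $U$, where $U$ has density $e^{-\Psi(u)}=1/(\pi\cosh u)$. Choose numbers $0<a\le1$, $0<b\le1/2$, $\lambda\ge1$ and a smooth function $\tau$ with $\int\tau^2\,d\gamma\le1$. Let $e^{-\Psi_a}$ be the density of $U+aW$, and set

$$\psi(u)=\mathrm E(\tanh W\mid U+aW=u).$$

We define laws $Q_H$ and $Q_*$ of $(T,Z,Y)$, with $Y\in\{0,1\}$, by

$$\begin{aligned}
Q_H:&\quad T=\tau(Z)+\frac{U+aH(Z)}\lambda,& m(t,z)&=\tfrac12+b\tanh H(z),\\
Q_*:&\quad T=\tau(Z)+\frac{U+aW}\lambda,& m(t,z)&=\tfrac12+b\,\psi\big(\lambda(t-\tau(z))\big).
\end{aligned}\tag{3.5}$$

Let $P_H$ and $P_*$ be these laws multiplied by $e^{-t^2/2}$ and renormalized. This leaves the regression functions unchanged. Under $P_H$,

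$$V(x)=\tfrac12|x|^2+\Psi(u(x))+\text{const},\qquad u(x)=\lambda(t-\tau(z))-aH(z).$$

Since $\Psi''\ge0$ and $|\Psi'|\le1$,

$$\nabla^2V\ge\big(1-\lambda|\nabla^2\tau|_{\rm op}-a|\nabla^2H|_{\rm op}\big)I.\tag{3.6}$$

By Lemma 4, the same formulas hold under $P_*$, with $\Psi_a$ in place of $\Psi$ and $0$ in place of $H$.

Let $\mathcal G$ be a set of realizations of $H$, of probability at least $0.9$, on which $a^2\int H^2d\gamma\le\lambda^2$. With $C_2$ as in Lemma 3, suppose that

$$2nd\,(C_2k/D)^{k/2}\le0.1.\tag{3.7}$$

We claim that, for large $d$, every estimator $\tilde\delta^{(1)}$ of the first coordinate $\delta^{(1)}$ of $\delta$ satisfies

$$\sup_{P\in\{P_*\}\cup\{P_H:H\in\mathcal G\}}\mathrm E_P\big(\tilde\delta^{(1)}-\delta^{(1)}(P)\big)^2\ge c\,(ab\lambda)^2,\tag{3.8}$$

where $c>0$ is absolute.

Under $P_H$ the regression function does not depend on $t$, so $\delta^{(1)}(P_H)=0$. On the other hand,

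$$\Delta=\delta^{(1)}(P_*)\ge b\lambda\,\mathrm E_{Q_*}\big[e^{-T^2/2}\psi'(U+aW)\big]\ge c\,ab\lambda.$$

The last step uses Lemma 4 on the event $\{|U+aW|\le1,\ |\tau(Z)|\le2\}$, whose probability is bounded below.

Now draw $H$ at random and take a sample of size $nd$ from $Q_H$. If the values $H(Z_i)$ are replaced by independent standard normal variables, the result is exactly a sample from $Q_*$. By Lemma 3(iii) and (3.7), the two sample laws are within $0.1$ in total variation.

Keep each observation with probability $e^{-T_i^2/2}$. Under $Q_*$, and under $Q_H$ for $H\in\mathcal G$, $\mathrm ET^2$ is bounded by an absolute constant. The chance of keeping an observation is therefore bounded below. For large $d$, at least $n$ observations are kept with probability at least $0.9$. Given this event, the first $n$ of them form a sample from $P_*$ or $P_H$, respectively.

Apply the test $\{\tilde\delta^{(1)}>\Delta/2\}$ to these observations, and let it return zero if too few are kept. We obtain

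$$P_*^n(\tilde\delta^{(1)}>\Delta/2)\le\sup_{H\in\mathcal G}P_H^n(\tilde\delta^{(1)}>\Delta/2)+0.3 .$$

Under one of the laws, the error is thus at least $\Delta/2$ with probability at least $1/3$. This proves (3.8).

*Proof of Theorem 2.* Take $k$ from (2.5). If $k<\max(r,q)$, the upper bound follows from $|\hat\delta_k-\delta|\le2$. Otherwise we use Theorem 1. Since $N\le(d+1)^k$, for large $d$ we have

$$C_0^kdN^2\le d^{4k}\le\sqrt n.$$

So the second term of (2.3) is at most $L^2n^{-1/2}$, and the upper bound follows.

For the lower bound use (3.5) with

$$\lambda=1,\qquad\tau=0,\qquad k=\left\lceil\frac{12\log n}{\log d}\right\rceil,\qquad a=c_1k^{-q/2},\qquad b=c_1k^{-r/2},$$

where $c_1$ is a small constant. Since $k\le13\sqrt d/\log d$, for large $d$ we have $C_2k/D\le d^{-1/2}$ and $k^2\log(ek)\le D$. The left side of (3.7) is then at most $2d/n^2$, so (3.7) holds.

It remains to check the assumptions. Put $M=2(r+q+1)$. By Lemma 3(i), (ii) and Markov's inequality, there are a constant $C_1=C_1(r,q)$ and a set $\mathcal G$ of probability at least $0.9$ on which

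$$\sup_z|\nabla^2H|_{\rm op}\le C_1,\qquad \|\nabla^jH\|_{L^M(\gamma)}+\sup_{|w|=1}\|\nabla^j\partial_wH\|_{L^M(\gamma)}\le C_1k^{j/2}\tag{3.9}$$

for $0\le j\le\max(r,q)$. Only the bound on $\partial_wH$, the case $j=0$, needs comment. This function has Lipschitz constant at most $\sup_z|\nabla^2H|_{\rm op}$. Its mean is $\int(w\cdot z)H\,d\gamma$, which is at most $\|H\|_{L^2(\gamma)}$ in absolute value. Concentration then bounds its $L^M(\gamma)$ norm uniformly in $w$.

Take $c_1C_1\le1/4$. Then $a^2\int H^2d\gamma\le1$ on $\mathcal G$, and (3.6) gives (A1). Moreover $P_H\le CQ_H$ with $C$ absolute, so it suffices to bound the norms in (A2) and (A3) under $Q_H$.

By the chain rule, $\nabla^j\tanh H$ is a sum of bounded multiples of products $\nabla^{j_1}H\otimes\dots\otimes\nabla^{j_l}H$ with $j_1+\dots+j_l=j$, up to permutations of indices. Hölder's inequality and (3.9) give $\|\nabla^jm\|\le Cbk^{j/2}$ for $1\le j\le r$. Thus (A3) holds if $c_1$ is small.

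Next, $\partial_vV=v\cdot x+\Psi'(u)\partial_vu$, where $u=t-aH(z)$. For $j\le q$, the $j$th derivative of the second term is a sum of bounded multiples of products

$$\nabla^{j_0}\partial_vu\otimes\nabla^{j_1}u\otimes\dots\otimes\nabla^{j_l}u,\qquad j_0+\dots+j_l=j,\quad j_1,\dots,j_l\ge1 .$$

There are at most $q+1$ factors. By (3.9) and the choice of $a$, each has $L^M(\gamma)$ norm at most 2. The term $v\cdot x$ and its derivatives have bounded norms. Hence (A2) holds with a constant $L_0(q)$.

Under $P_*$ we have $V=|x|^2/2+\Psi_a(t)+\text{const}$ and $m=1/2+b\psi(t)$. The assumptions then follow from Lemma 4, after adjusting $c_1$ and $L_0$. Finally, (3.8) gives $R(n,d)\ge ck^{-(r+q)}$. ∎

*Proof of Theorem 3.* Use (3.5) with

$$\lambda=\sqrt D,\qquad \tau(z)=\tfrac12\Big(\sqrt{D+|z|^2}-\sqrt{2D}\Big),\qquad k=\big\lfloor(D/\log D)^{2/3}\big\rfloor,$$

$$a=\frac{c_1}k\sqrt{\frac D{\log D}},\qquad b=\frac{c_1}{\sqrt{k\log D}} .$$

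Then $|\nabla\tau|\le1/2$ and $\lambda|\nabla^2\tau|_{\rm op}\le1/2$. Also $|\tau(z)|\le\big||z|^2-D\big|/\sqrt{8D}$, so $\int\tau^2d\gamma\le1$. For large $d$ we have $a\le1$, $b\le1/2$ and

$$c_1^2\le ab\lambda\le2c_1^2.\tag{3.10}$$

By Lemma 3(i), there is a set $\mathcal G$ of probability at least $0.9$ on which

$$\sup|H|\le C_1\sqrt{D\log D},\quad \sup|\nabla H|\le C_1\sqrt{k\log D},\quad \sup|\nabla^2H|_{\rm op}\le C_1k\sqrt{\frac{\log D}D},$$

with $C_1$ absolute. Take $c_1C_1\le1/4$. Then (3.6) gives $\nabla^2V\ge I/4$, and the Poincaré inequality gives $\operatorname{Cov}(X)\le4I$.

Under $P_H$ we have $|\nabla m|\le c_1C_1$. Under $P_*$, Lemma 4 gives $|\nabla m|\le Cab\lambda$. By (3.10) this is at most 1 if $c_1$ is small.

For the lower bound on the covariance, note that on $\mathcal G$

$$a\sup|H|/\lambda\le\sqrt D/k\to0.$$

Hence $T-\tau(Z)\to0$ in probability, uniformly over $Q_*$ and the laws $Q_H$, $H\in\mathcal G$. For a unit vector $w$, the law of $(\tau(Z),w\cdot Z)$ does not depend on $w$. By the central limit theorem it tends to $N(0,\operatorname{diag}(1/16,1))$.

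After reweighting by $e^{-t^2/2}$, the law of $(T,w\cdot Z)$ therefore tends to $N(0,\operatorname{diag}(1/17,1))$ along every sequence of our designs and unit vectors. Variances are lower semicontinuous under weak convergence. It follows that $\operatorname{Cov}(X)\ge I/20$ for all these designs when $d$ is large.

Finally, for large $d$,

$$(C_2k/D)^{k/2}\le\exp(-k\log D/6),$$

and $k\log D/d^{2/3}\to\infty$. So (3.7) holds for $n\le\exp(d^{2/3})$. The theorem follows from (3.8) and (3.10). ∎

*Proof of Theorem 4.* We may assume that $V$ is minimal at 0. Put $V_0=V-V(0)$. For $1\le\alpha\le2$, let $\mathrm E_\alpha$ refer to the density proportional to $f^\alpha$, so that $\delta_f=\mathrm E_2\nabla m$.

With $\Lambda=\alpha\,x\cdot\nabla V-d$, partial integration gives $\mathrm E_\alpha(h\Lambda)=\mathrm E_\alpha(x\cdot\nabla h)$. Taking $h=1$ shows that $\mathrm E_\alpha(x\cdot\nabla V)=d/\alpha$. By convexity,

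$$\mathrm E_\alpha V_0\le d,\qquad \kappa\,\mathrm E_\alpha|x|^2\le d/\alpha.$$

Taking $h=V_0$ and $h=\Lambda$ gives

$$\mathrm E_\alpha(V_0\Lambda)=d/\alpha,\qquad \mathrm E_\alpha\Lambda^2=d+\alpha\mathrm E_\alpha(x^T\nabla^2V\,x)\le2dL/\kappa .$$

By the Cauchy–Schwarz inequality, $\operatorname{var}_\alpha V_0\ge\kappa d/(2L\alpha^2)$. The derivative of $\mathrm E_\alpha V_0$ in $\alpha$ is $-\operatorname{var}_\alpha V_0$, and so

$$\mathrm E_1V_0-\mathrm E_2V_0\ge\kappa d/(4L).\tag{3.11}$$

By (2.1), $|\nabla V|^2\le2LV_0$. Hence $g=\sqrt{V_0}$ has Lipschitz constant at most $\sqrt{L/2}$, and $\operatorname{var}_1g\le L/(2\kappa)$. Since $\mathrm E_\alpha g\le\sqrt d$, (3.11) implies that $\mathrm E_1g-\mathrm E_2g\ge3c_2\sqrt d$ for large $d$, with $c_2=c_2(\kappa,L)>0$.

Let $\eta$ be a smooth function of $g$, with values in $[0,1]$, equal to 1 for $g\le\mathrm E_2g+c_2\sqrt d$ and to 0 for $g\ge\mathrm E_2g+2c_2\sqrt d$. It can be chosen with $|\nabla\eta|\le C/\sqrt d$. By concentration, there is $c_3>0$ such that

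$$P_2(\eta\ne1)\le2e^{-c_3d},\qquad P_1(\eta\ne0)\le2e^{-c_3d}.$$

Put $\omega=\min(1,\sqrt\kappa)$ and

$$m_\pm(x)=\tfrac12\pm\tfrac14\,\eta(x)\sin\big(\omega(x_1-\mathrm E_2x_1)\big).$$

For large $d$ these functions satisfy $|\nabla m_\pm|\le1$. Since $\operatorname{var}_2x_1\le1/(2\kappa)$, we have $\mathrm E_2\cos(\omega(x_1-\mathrm E_2x_1))\ge3/4$. For large $d$, the first coordinate of $\delta_f$ is therefore at least $\omega/8$ under $m_+$ and at most $-\omega/8$ under $m_-$.

The two samples can be coupled to agree unless some $\eta(X_i)\ne0$. That event has probability at most $2ne^{-c_3d}$, which tends to zero for $n\le e^{c_3d/2}$. Under one of $m_\pm$, every estimator thus errs by at least $\omega/8$ with probability at least $1/3$. ∎

## Appendix

We begin with a design that has compact support and for which $V-|x|^2/2$ is convex, the value $+\infty$ being allowed. Let $X_s=X+B_s$, where $B_s$ is an independent Brownian motion. Write $e^{-V_s}$ for the density of $X_s$ and $\|\cdot\|_s$ for the corresponding $L^2$ norm.

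Let $\mu_{s,y}$ be the law of $X$ given $X_s=y$. Its density is proportional to $f(x)e^{-|x-y|^2/(2s)}$, so its Poincaré constant is at most $s/(1+s)$. Since $\nabla^2V_s(y)=I/s-\operatorname{Cov}(\mu_{s,y})/s^2$,

$$\frac I{1+s}\le\nabla^2V_s\le\frac Is.\tag{A.1}$$

For bounded $h$ put $h_s(y)=\int h\,d\mu_{s,y}$. All derivatives of $h_s$ in $y$ are bounded, and $X_s$ has Gaussian tails. This justifies the partial integrations below. With $\mathcal L_s=\Delta-\nabla V_s\cdot\nabla$, and $u$ equal to $h_s$ or one of its partial derivatives, they give

$$\|\nabla u\|_s^2\le\|u\|_s\|\mathcal L_su\|_s,\qquad \|\mathcal L_su\|_s^2=\|\nabla^2u\|_s^2+\int\nabla u^T\nabla^2V_s\nabla u\;e^{-V_s}.\tag{A.2}$$

The first lemma is the known decay estimate behind the theorem of Bizeul and Klartag (2026). We include its short proof.

**Lemma 1.** *In this setting, let $h$ be bounded and orthogonal to $\mathcal P_k$. Then*

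$$\|h_s\|_s^2\le(1+s)^{-(k+1)}\|h\|^2,\qquad s>0 .$$

*Proof.* Suppose that $h\ne0$. Put $I_0(s)=\|h_s\|_s^2$ and $I_1(s)=\|\nabla h_s\|_s^2$. Gaussian convolution is injective, so $I_0>0$. Klartag and Putterman (2023, Proposition 2.3 and eqs. (32)–(33)) show that

$$I_0'=-I_1,\qquad I_1'=-\|\mathcal L_sh_s\|_s^2-\int\nabla h_s^T\nabla^2V_s\nabla h_s\;e^{-V_s}.$$

By (A.1) and (A.2), $I_1'\le-I_1^2/I_0-I_1/(1+s)$. Thus $\chi(s)=(1+s)I_1/I_0$ is nonincreasing, and $(\log I_0)'=-\chi/(1+s)$.

Next, with $\phi_z(x)=\exp(x\cdot z-|x|^2/2)$,

$$h_s(\sqrt s\,z)=\frac{\mathrm E\,h(X)\phi_z(X/\sqrt s)}{\mathrm E\,\phi_z(X/\sqrt s)} .$$

The Taylor polynomial of $\phi_z$ of degree $k$ contributes nothing to the numerator. So $|h_s(\sqrt s z)|\le Ks^{-(k+1)/2}e^{K|z|}$ for large $s$, where $K$ may depend on everything except $s$ and $z$. The exponential moments of $X_s/\sqrt s$ stay bounded, and hence $I_0(s)=O(s^{-k-1})$.

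If $\chi(s_0)<k+1$ for some $s_0$, monotonicity would force $I_0$ to decay more slowly than this. Therefore $\chi\ge k+1$ everywhere. Integrate from $\epsilon$ to $s$, use $I_0(\epsilon)\le\|h\|^2$, and let $\epsilon\to0$. ∎

**Lemma 2.** *Let (A1) hold and let $k\ge r\ge1$. If $g\in C^r$ and $\|g\|<\infty$, then*

$$\inf_{p\in\mathcal P_k}\|g-p\|\le C_r(\kappa k)^{-r/2}\|\nabla^rg\|,$$

*where $C_r$ depends only on $r$.*

*Proof.* By rescaling, take $\kappa=1$. It suffices to treat $X$ conditioned on a ball. Indeed, as the radius grows, the finitely many moments that determine the least squares error converge, and so does the right side. We are then in the setting of Lemma 1, and $h=g-\Pi g$ is bounded on the support.

For a compactly supported law $\nu$, define the Appell polynomials

$$\mathcal A_j(x)=\nabla_\theta^j\left.\frac{e^{\theta\cdot x}}{\int e^{\theta\cdot x'}d\nu(x')}\right|_{\theta=0}.$$

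Then $\mathcal A_0=1$, and $\int\mathcal A_jd\nu=0$ for $j\ge1$. For a symmetric array $S$ of order $j$,

$$\partial_i\langle S,\mathcal A_j\rangle=j\langle S_i,\mathcal A_{j-1}\rangle,$$

where $S_i$ is obtained by fixing one index at $i$. Consequently

$$p_\nu=\sum_{j<r}\frac1{j!}\Big\langle\int\nabla^jg\,d\nu,\ \mathcal A_j\Big\rangle\tag{A.3}$$

is the unique polynomial of degree less than $r$ with $\int\nabla^j(g-p_\nu)d\nu=0$ for all $j<r$. In particular, formula (A.3) reproduces every polynomial of degree less than $r$.

If $\nu$ has Poincaré constant at most $s$, repeated use of the Poincaré inequality gives

$$\int\langle S,\mathcal A_j\rangle^2d\nu\le(j!)^2s^j|S|^2,\qquad j\ge0,\tag{A.4}$$

$$\int|\nabla^j(g-p_\nu)|^2d\nu\le s^{r-j}\int|\nabla^rg|^2d\nu,\qquad 0\le j<r.\tag{A.5}$$

Now take $\nu=\mu_{s,y}$. Tilting $\nu$ by $e^{\theta\cdot x}$ changes $y$ to $y+s\theta$, so

$$\int h\,\mathcal A_j\,d\mu_{s,y}=s^j\nabla^jh_s(y).\tag{A.6}$$

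Put $\alpha_j=s^{j/2}\|\nabla^jh_s\|_s$. By (A.4) and (A.6), $\alpha_j\le j!\,\|h\|$. Apply (A.2) to the entries of $\nabla^{j-1}h_s$, sum over them, and use the upper bound in (A.1). This gives

$$\alpha_j^2\le\alpha_{j-1}(\alpha_{j+1}^2+\alpha_j^2)^{1/2}\le C_j\,\alpha_{j-1}\|h\|.$$

Lemma 1 bounds $\alpha_0$. By induction on $j$,

$$\alpha_j\le C_re^{-c_rks}\|h\|,\qquad 0\le j<r,\quad0<s\le1.\tag{A.7}$$

For $s\in\{1,1/2,1/4,\dots\}$, let $p_s$ be the random polynomial (A.3) with $\nu=\mu_{s,X_s}$. Let $p_2$ be the nonrandom polynomial (A.3) with $\nu$ the law of $X$. By (A.5),

$$\mathrm E|\nabla^j(g-p_s)(X)|^2\le s^{r-j}\|\nabla^rg\|^2,\qquad j<r,\tag{A.8}$$

for all these $s$, including $s=2$. So $p_s(X)\to g(X)$ in mean square as $s\to0$. Since $h$ is orthogonal to $\Pi g$ and to $p_2$,

$$\|h\|^2=\mathrm E\,h(X)g(X)=\sum_{s=1,\frac12,\frac14,\dots}\mathrm E\,h(X)\pi_s(X),\qquad\pi_s=p_s-p_{2s}.$$

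Given $(X_s,X_{2s})$, the law of $X$ is $\mu_{s,X_s}$, and $\pi_s$ is a fixed polynomial of degree less than $r$. Expand $\pi_s$ by (A.3) and apply (A.6) to get

$$\mathrm E\,h(X)\pi_s(X)=\sum_{j<r}\frac{s^j}{j!}\,\mathrm E\big\langle\nabla^j\pi_s(X),\nabla^jh_s(X_s)\big\rangle .$$

By (A.7) and (A.8), this is at most $C_rs^{r/2}e^{-c_rks}\|\nabla^rg\|\,\|h\|$ in absolute value. The sum of $s^{r/2}e^{-c_rks}$ over dyadic $s$ is at most $C_rk^{-r/2}$. This proves the lemma. ∎

We now define the random field. Let

$$\sigma(y)=\frac{(2y,\ 1-|y|^2)}{1+|y|^2},\qquad y\in R^D,$$

be the stereographic map into the unit sphere of $R^{D+1}$. It is 2-Lipschitz. Its derivatives of order $j$ in unit directions are bounded by a constant depending only on $j$. To see this, note that $y$ and $j$ directions span at most $j+1$ dimensions, and that $\sigma$ commutes with rotations of $R^D$.

Let $G$ be an array of order $k$ over $R^{D+1}$ with independent standard normal entries. Put

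$$F(\zeta)=\langle G,\zeta^{\otimes k}\rangle,\qquad H(z)=F\big(\sigma(z/\sqrt D)\big).$$

The polynomial $F$ is the familiar spherical $k$-spin field. Each $H(z)$ is standard normal.

**Lemma 3.** *Let $2\le k\le D$ and $\ell=\log(ek)$.*

*(i) With an absolute constant $C$,*

$$\mathrm E\sup_z|H|\le C\sqrt{D\ell},\qquad\mathrm E\sup_z|\nabla H|\le C\sqrt{k\ell},\qquad\mathrm E\sup_z|\nabla^2H|_{\rm op}\le Ck\sqrt{\ell/D}.$$

*(ii) For all $z$, $j\ge0$ and $M\ge2$, we have $(\mathrm E|\nabla^jH(z)|^M)^{1/M}\le C_{j,M}k^{j/2}$. For $j\ge1$, the same bound holds with $\sup_{|w|=1}|\nabla^j\partial_wH(z)|$ in place of $|\nabla^jH(z)|$.*

*(iii) Let $Z_i\sim\gamma$ and $W_i\sim N(0,1)$, $i\le n'$, be independent of each other and of $H$. The laws of $(Z_i,H(Z_i))_{i\le n'}$ and $(Z_i,W_i)_{i\le n'}$ are within $2n'(C_2k/D)^{k/2}$ in total variation, where $C_2$ is absolute.*

*Proof.* (i) For $j=0,1,2$, consider the Gaussian process $\partial_\eta^jF(\zeta)$, indexed by orthonormal pairs $(\zeta,\eta)$. Its variance is $(j!)^2\binom kj\le2k^j$. Its increments have standard deviation at most $k^{j+1}(|\zeta-\zeta'|+|\eta-\eta'|)$. The covering number of the index set at scale $\epsilon k^{j/2}$ is therefore at most $(Ck^2/\epsilon)^{2D+2}$ for $0<\epsilon\le3$. Dudley's inequality [see Vershynin (2018)] gives

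$$\mathrm E\sup|\partial_\eta^jF(\zeta)|\le Ck^{j/2}\sqrt{D\ell}.$$

By the chain rule,

$$\partial_w(F\circ\sigma)=\nabla F\cdot\partial_w\sigma,\qquad \partial_w^2(F\circ\sigma)=\partial_w\sigma^T\nabla^2F\,\partial_w\sigma+\nabla F\cdot\partial_w^2\sigma.$$

The vector $\partial_w\sigma$ is orthogonal to $\sigma$. The component of $\partial_w^2\sigma$ along $\sigma$ is handled by Euler's identity $\zeta\cdot\nabla F(\zeta)=kF(\zeta)$. Each derivative in $z$ brings a factor $D^{-1/2}$, and (i) follows.

(ii) The covariance function of $F\circ\sigma$ is $\rho^k$, where

$$\rho(y,y')=\sigma(y)\cdot\sigma(y')=1-\tfrac12|\sigma(y)-\sigma(y')|^2.$$

On the diagonal, $\rho=1$ and its first derivatives vanish. In a derivative of $\rho^k$ of order $2j$ on the diagonal, each nonzero term thus has at most $j$ differentiated factors, and its coefficient is at most $k^j$. Hence, for unit vectors $w_1,\dots,w_j$,

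$$\operatorname{var}\big(\partial_{w_1}\cdots\partial_{w_j}H(z)\big)\le C_j(k/D)^j.\tag{A.9}$$

The array $\nabla^jH(z)$ has $D^j$ centred Gaussian entries, so the first claim follows from Minkowski's inequality. For $j\ge1$,

$$\sup_{|w|=1}|\nabla^j\partial_wH|^2\le\sum_{i_1,\dots,i_{j-1}}|\nabla^2\partial_{i_1}\cdots\partial_{i_{j-1}}H|_{\rm op}^2 .$$

By (A.9) and a $1/4$-net of the unit sphere with at most $9^D$ points, each operator norm has $L^M$ norm at most $C\sqrt D\,(k/D)^{(j+1)/2}$. The supremum in the second claim therefore has $L^M$ norm at most

$$CD^{j/2}(k/D)^{(j+1)/2}\le Ck^{j/2}.$$

(iii) Put $\sigma_i=\sigma(Z_i/\sqrt D)$. Given the $Z_i$, the vector $(H(Z_i))$ is centred normal with covariance $\Sigma_{il}=(\sigma_i\cdot\sigma_l)^k$.

For a fixed unit vector $\zeta$, the variable $\zeta\cdot\sigma_1$ is a $2/\sqrt D$-Lipschitz function of $Z_1$. By symmetry, its mean is at most $\mathrm E\big|1-|Z_1|^2/D\big|\le\sqrt{2/D}$ in absolute value. Concentration gives $\mathrm E(\sigma_1\cdot\sigma_2)^{2k}\le(C_2k/D)^k$. Hence

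$$\mathrm E|\Sigma-I|\le n'(C_2k/D)^{k/2}.$$

The total variation distance between $N(0,\Sigma)$ and $N(0,I)$ is at most $2|\Sigma-I|$. This is trivial if $|\Sigma-I|>1/2$. Otherwise the Kullback–Leibler divergence is at most $|\Sigma-I|^2/2$, and Pinsker's inequality applies. Averaging over the $Z_i$ proves (iii). ∎

**Lemma 4.** *For $0<a\le1$, the function $\Psi_a$ is convex and $|\Psi_a'|\le1$. The derivatives of $\Psi$, $\Psi_a$ and $\psi$ of each order $j\ge1$ are bounded by a constant depending only on $j$. With absolute positive constants, $0\le\psi'\le Ca$ everywhere, and $\psi'\ge ca$ on $[-1,1]$.*

*Proof.* Convolution preserves log-concavity, so $\Psi_a$ is convex. Since $\Psi'=\tanh$, we have $|(e^{-\Psi})^{(j)}|\le K_je^{-\Psi}$, with $K_1=1$. Therefore the $j$th derivatives of

$$e^{-\Psi_a(u)}=\mathrm E\,e^{-\Psi(u-aW)}\qquad\text{and}\qquad\psi(u)e^{-\Psi_a(u)}=\mathrm E\,\tanh(W)e^{-\Psi(u-aW)}$$

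are bounded by $K_je^{-\Psi_a(u)}$. The bounds on the derivatives follow. Moreover,

$$\psi'(u)=\operatorname{cov}\big(\tanh W,\ \tanh(aW-u)\ \big|\ U+aW=u\big).$$

Because $\Psi$ is 1-Lipschitz, the conditional density of $W$ lies between $ce^{-w^2/2-|w|}$ and $Ce^{-w^2/2+|w|}$. Write the covariance as half the expected product of increments between two conditionally independent copies of $W$. Both functions of $W$ are increasing, which gives $\psi'\ge0$. The second is $a$-Lipschitz, which gives $\psi'\le Ca$. Its slope is at least $ca$ when $|w|,|u|\le1$, which gives the lower bound. ∎
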